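\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amstext,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Stability for Periodic and Recurrent Systems Based on Curvatures]
{Description of Stability for Periodic and\\ Recurrent Linear Systems\\ Based on Frenet Curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Sun, Song, Cao and Zhang obtained sufficient conditions for the stability of two and three-dimensional linear time-invariant systems from the curvature and torsion of trajectories. We treat time-varying systems $\dot r=A(t)r$ of any dimension $n\geqslant2$, using any one of the Frenet curvatures $\kappa_i$. Let $A$ be bounded and recurrent together with its first $i$ derivatives, and let the origin be the only equilibrium. We prove that (i) if $\kappa_i$ has a positive lower limit (respectively, tends to infinity) along $n$ independent solutions, then the zero solution is stable (respectively, asymptotically stable); (ii) if every nonzero solution has nonzero velocity at almost all times and $\kappa_i\not\equiv0$, then the width of the set of initial values with large curvature gives necessary and sufficient conditions for both kinds of stability. For periodic systems with this velocity property the hypotheses of (i) can be weakened, and the criteria of Wang et al.\ follow. For an open and dense set of smooth periodic systems, asymptotic stability holds if and only if $\kappa_i$ fails to tend to zero for a set of initial values of positive measure.
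\end{abstract}

\maketitle

\section{Introduction}

The stability of a linear system with constant coefficients can be read from the Jordan form of its matrix. For the system
\begin{align}\label{system}
\dot r(t)=A(t)r(t),\qquad r(t)\in\R^n,\quad t\geqslant0,
\end{align}
the eigenvalues of $A(t)$ no longer decide stability, even if $A$ is periodic \cite{MY}. The trajectories are still curves in Euclidean space, and they have Frenet curvatures $\kappa_1,\dots,\kappa_{n-1}$ \cite{Gluck}. It is natural to ask whether these geometric quantities decide stability.

For constant $A$ and $n\leqslant3$, this question was studied by Wang, Sun, Song, Cao and Zhang \cite{W1}. In dimension three they showed that the zero solution is stable if the curvature does not tend to zero for a set of initial values of positive measure. It is asymptotically stable if, for such a set, the torsion does not tend to zero, or if $A$ is invertible and the curvature tends to infinity. In dimension two their curvature criteria need only one initial value. Wang, Sun, Huang and Song \cite{W2} then considered $\kappa_1$ in dimension $n$. Wang, Sun, Cao and Zhang \cite{W3} treated $\kappa_2$ for invertible matrices, and every $\kappa_i$ for matrices diagonalizable over $\R$. The total curvature of curves defined by equations with constant coefficients was studied in \cite{Gilkey}. The main theorems of \cite{W1,W2,W3} give sufficient conditions only, and their proofs use explicit formulas for $\e^{tA}$, which have no counterpart for \eqref{system}.

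This paper extends these criteria to time-varying systems and supplies converses. Throughout, $n\geqslant2$ and $1\leqslant i\leqslant n-1$. We write $\Phi(t)$ for the fundamental matrix with $\Phi(0)=I$, $\kappa_i(t;x)$ for the $i$th curvature of $r(t)=\Phi(t)x$, and $m$ for Lebesgue measure. The equilibria of \eqref{system} form the subspace
\begin{align*}
K=\bigcap_{t\geqslant0}\ker A(t),
\end{align*}
so the condition $K=\{0\}$ replaces the invertibility of a constant matrix.

We work with \emph{$C^i$-recurrent} coefficients (Definition \ref{def rec}). These include the periodic coefficients of class $C^i$, and all coefficients whose derivatives of orders $0,\dots,i$ are almost periodic. We call the system \emph{non-stalling} if every nonconstant solution satisfies $\dot r(t)\neq0$ for almost every $t$. This is automatic if $A$ is real analytic. It also holds if $\det A(t)\neq0$ for almost every $t$, and then $K=\{0\}$ as well.

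\begin{thm}\label{thm rec}
Suppose that $A$ is $C^i$-recurrent and $K=\{0\}$. Let $E$ be a set which spans $\R^n$.\\
$(1)$ If $\liminf\limits_{t\to+\infty}\kappa_i(t;x)>0$ for all $x\in E$, then the zero solution is stable;\\
$(2)$ if $\lim\limits_{t\to+\infty}\kappa_i(t;x)=+\infty$ for all $x\in E$, then the zero solution is asymptotically stable.
\end{thm}

Every set of positive measure spans $\R^n$, and so does a basis. The conditions are not necessary: for all constant matrices near $\diag\{-1,-3\}$, the curvature of every trajectory tends to zero \cite[Section 4.1]{W1}. We obtain exact conditions by letting the set of initial values depend on time, and by using its width in place of its measure. For $\ell>1$, put
\begin{align*}
E_\ell(t)=\big\{x\in\R^n:\ m\{s\in[t,t+\ell]:\kappa_i(s;x)>1\}>1\big\},
\end{align*}
and let
\begin{align*}
w_\ell(t)=\inf_{\|u\|=1}\ \sup_{x,y\in E_\ell(t)}\langle u,x-y\rangle\in[0,+\infty]
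\end{align*}
be its width. The empty set is given width zero.

\begin{thm}\label{thm iff}
Suppose that $A$ is $C^i$-recurrent, the system is non-stalling, $K=\{0\}$, and $\kappa_i(t;x)\neq0$ for some $t$ and $x$. Then for every sufficiently large $\ell$,\\
$(1)$ the zero solution is stable if and only if $\liminf\limits_{t\to+\infty}w_\ell(t)>0$;\\
$(2)$ the zero solution is asymptotically stable if and only if $\lim\limits_{t\to+\infty}w_\ell(t)=+\infty$;\\
$(3)$ there are constants $c,C>0$ and $L\geqslant0$, with $L=0$ if $A$ is periodic, such that
\begin{align*}
\frac{c}{\|\Phi(t)\|}\leqslant\inf_{t\leqslant s\leqslant t+L}w_\ell(s)\leqslant\frac{C}{\|\Phi(t)\|}\qquad(t\geqslant0).
\end{align*}
\end{thm}

For periodic non-stalling systems, lower limits can be replaced by upper limits in measure, and equilibria can be allowed. Put
\begin{align*}
\mu_i(c;x)=\limsup_{t\to+\infty}\,m\{s\in[t,t+1]:\kappa_i(s;x)>c\}.
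\end{align*}

\begin{thm}\label{thm per}
Suppose that $A$ is periodic and of class $C^i$, and that the system is non-stalling. Let $E$ be a set which spans $\R^n$.\\
$(1)$ If for each $x\in E$ there is a $c>0$ with $\mu_i(c;x)>0$, then every solution has the form $r(t)=tv+O(1)$ with $v\in K$. In particular, the zero solution is stable if $K=\{0\}$.\\
$(2)$ If $\inf_{c>0}\mu_i(c;x)>0$ for each $x\in E$, then every solution converges exponentially to a point of $K$. In particular, the zero solution is stable, and it is asymptotically stable if $K=\{0\}$.
\end{thm}

For constant $A$, these two hypotheses say that $\kappa_i$ does not tend to zero and that $\kappa_i$ is unbounded. Both main theorems of \cite{W1} follow (Section \ref{sec constant}). For periodic $A$, pointwise upper limits are not enough in general (Example 3). They are enough generically, and then the criterion is also necessary.

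\begin{thm}\label{thm gen}
Fix $T>0$. The space of smooth $T$-periodic real $n\times n$ matrix functions, with the $C^\infty$ topology, has an open and dense subset $\mathcal G$ with the following property. If $A\in\mathcal G$ and $\e^{\lambda T}$ is the spectral radius of $\Phi(T)$, then $\lambda\neq0$, and for every $i$,
\begin{align}\label{exponent}
\limsup_{t\to+\infty}\frac1t\log\kappa_i(t;x)=-\lambda\qquad\text{for almost every }x\in\R^n.
\end{align}
Consequently, for $A\in\mathcal G$ and every $i$, the following are equivalent:\\
$(1)$ the zero solution is stable;\\
$(2)$ the zero solution is asymptotically stable;\\
$(3)$ $\kappa_i(t;x)$ does not tend to zero, for all $x$ in a set of positive measure;\\
$(4)$ $\limsup\limits_{t\to+\infty}\kappa_i(t;x)=+\infty$ for almost every $x$.
\end{thm}

If $A$, $\dot A$ and $A^{-1}$ are bounded, then $\kappa_1\leqslant\|\ddot r\|/\|\dot r\|^2\leqslant C/\|r\|$, and the case $i=1$ of Theorem \ref{thm rec} is immediate. No such pointwise bound holds in general for the higher curvatures, or when $A(t)$ may be singular. Our main step is to prove that the bound holds outside a set of times of controlled measure, uniformly over all solutions. It rests on an estimate for logarithmic derivatives in a finite-dimensional space of $C^1$ functions, and on Baire's theorem.

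Section 2 fixes notation. Section 3 states the bound just described, which is proved in Appendix \ref{app A}. Section 4 contains the proofs of Theorems \ref{thm rec} and \ref{thm iff}, and Section 5 those of Theorems \ref{thm per} and \ref{thm gen}, with a transversality argument deferred to Appendix \ref{app B}. The examples in Section 6 test the hypotheses, and Section 7 closes with some remarks.

\section{Preliminaries}

Vectors and exterior products carry the Euclidean norm, and matrices the operator norm. For a curve $r$, let
\begin{align*}
W_k=\dot r\wedge\ddot r\wedge\dots\wedge r^{(k)},\qquad V_k=\|W_k\|,\qquad V_0=1.
\end{align*}

\begin{defn}[\cite{Gluck}]
The $i$th curvature of a $C^{i+1}$ curve $r$ in $\R^n$ is
\begin{align*}
\kappa_i=\frac{V_{i-1}V_{i+1}}{V_1V_i^2}
\end{align*}
at the points where $V_{i+1}>0$. At all other points we put $\kappa_i=0$.
\end{defn}

In $\R^3$, $\kappa_1$ is the curvature and $\kappa_2$ is the absolute value of the torsion.

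\begin{prop}[{\cite[proof of Theorem 3.1]{W2}; see also \cite{Gutkin,W1}}]\label{linear image}
If $P$ is an invertible matrix, then the $i$th curvature of $Pr$ lies between two positive constant multiples of the $i$th curvature of $r$.
\end{prop}

\begin{prop}[\cite{Chen}]\label{stable}
The zero solution of \eqref{system} is stable if and only if $\|\Phi(t)\|$ is bounded on $[0,+\infty)$. It is asymptotically stable if and only if $\|\Phi(t)\|\to0$ as $t\to+\infty$.
\end{prop}

A set $S\subseteq[0,+\infty)$ is \emph{relatively dense} if there is an $L\geqslant0$ such that $S$ meets $[t,t+L]$ for every $t\geqslant0$. We give the $C^i$ matrix functions on $[0,+\infty)$ the topology of locally uniform convergence of the derivatives of orders $0,\dots,i$. This topology comes from a complete metric. Write $A_t(s)=A(t+s)$.

\begin{defn}[cf.\ \cite{Sell}]\label{def rec}
A bounded matrix function $A$ of class $C^i$ is \emph{$C^i$-recurrent} if $\{t\geqslant0:A_t\in U\}$ is relatively dense for every neighbourhood $U$ of $A$. The closure $H$ of $\{A_t:t\geqslant0\}$ is called the \emph{hull} of $A$.
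\end{defn}

\begin{prop}\label{returns}
If $A$ is $C^i$-recurrent and $U$ is a nonempty open subset of $H$, then $\{t\geqslant0:A_t\in U\}$ is relatively dense.
\end{prop}

\begin{proof}
Choose $\sigma$ with $A_\sigma\in U$. The shift by $\sigma$ is continuous, so $A_{t+\sigma}\in U$ whenever $A_t$ is close enough to $A$.
\end{proof}

For $B\in H$, let $r(s;B,y)$ be the solution of $\dot r=B(s)r$ with initial value $y$, and let $\kappa_i(s;B,y)$ be its $i$th curvature. The derivatives of $r(s;B,y)$ up to order $i+1$ are linear in $y$ and continuous in $(s,B,y)$. We have
\begin{align}\label{cocycle}
\kappa_i(t+s;x)=\kappa_i(s;A_t,\Phi(t)x),\qquad \kappa_i(s;B,cy)=\frac{\kappa_i(s;B,y)}{|c|}\quad(c\neq0).
\end{align}

\begin{prop}\label{lsc}
Let $g$ be one of the functions $\|\dot r\|$, $\kappa_i$ and $\kappa_i\|\dot r\|$, and let $c\geqslant0$. Then $m\{s\in[0,\ell]:g(s;B,y)>c\}$ is a lower semicontinuous function of $(B,y)$.
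\end{prop}

\begin{proof}
Each $g$ is continuous on an open set and vanishes outside it. Hence the set $\{g>c\}$ is open, and Fatou's lemma applies to its indicator function.
\end{proof}

Finally, put $a=\sup_t\|A(t)\|$ and $d(y)=\dist(y,K)$. The matrix $\Phi(t)\Phi(s)^{-1}$ fixes every point of $K$ and has norm at most $\e^{a|t-s|}$. Therefore
\begin{align}\label{gronwall}
d(\Phi(t)x)\leqslant \e^{a|t-s|}d(\Phi(s)x),\qquad \|\Phi(t)\|\leqslant \e^{a|t-s|}\|\Phi(s)\|.
\end{align}

\section{Relationship Between Curvature and the Distance to the Equilibria}

The next theorem says that a trajectory far from $K$ cannot keep a large curvature for long. It is essential that $C$ and $S$ do not depend on the trajectory.

\begin{thm}\label{key}
Let $A$ be $C^i$-recurrent.\\
$(1)$ For some pair $\ell>\delta>0$, there are a constant $C>0$ and a relatively dense set $S$ such that
\begin{align}\label{key ineq}
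m\big\{s\in[t,t+\ell]:\ \kappa_i(s;x)\,d(\Phi(t)x)>C\big\}\leqslant\delta\qquad(t\in S,\ x\in\R^n).
\end{align}
$(2)$ If the system is non-stalling, then such $C$ and $S$ exist for every pair $\ell,\delta>0$.\\
$(3)$ If the system is non-stalling and periodic, then one can take $S=[0,+\infty)$ in $(2)$.
\end{thm}

The proof occupies Appendix \ref{app A}.

\section{Recurrent Systems}

In this section $K=\{0\}$, so that $d(y)=\|y\|$.

\subsection{Sufficient Conditions}

\begin{proof}[Proof of Theorem \ref{thm rec}]
Take $\ell,\delta,C$ and $S$ from Theorem \ref{key}(1), and choose $L$ so that $S$ meets every interval $[t,t+L]$. Given $t\geqslant0$ and $x$, pick $t'\in S\cap[t,t+L]$. Since $\delta<\ell$, some $s\in[t',t'+\ell]$ satisfies $\kappa_i(s;x)\|\Phi(t')x\|\leqslant C$. By \eqref{gronwall},
\begin{align*}
\|\Phi(t)x\|\cdot\inf_{t\leqslant s\leqslant t+L+\ell}\kappa_i(s;x)\leqslant C\e^{aL}.
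\end{align*}
Thus for $x\in E$ the solution $\Phi(t)x$ is bounded in case (1), and tends to zero in case (2). As $E$ spans $\R^n$, Proposition \ref{stable} gives the result.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

We shall enclose $E_\ell(t)$ between two ellipsoids. Note that if $P$ is invertible, then the preimage under $P$ of a ball of radius $\rho$ has width
\begin{align}\label{width}
2\rho\min_{\|u\|=1}\|(P^{-1})^{\mathrm T}u\|=\frac{2\rho}{\|P\|}.
\end{align}

\begin{prop}\label{lower}
Suppose that $A$ is $C^i$-recurrent and that $\kappa_i(t;x)\neq0$ for some $t$ and $x$. Then there are $\ell_0,c>0$ such that $w_\ell(t)\geqslant c/\|\Phi(t)\|$ for all $\ell\geqslant\ell_0$ and $t\geqslant0$.
\end{prop}

\begin{proof}
Let $G$ be the open set of times $s$ at which $V_{i+1}(s;x)\neq0$ for some $x$. By assumption, there are $x_1$ and $R_1,\gamma>0$ with
\begin{align*}
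m\{s\in[0,R_1]:\kappa_i(s;A,x_1)>0\}>\gamma.
\end{align*}
By Proposition \ref{lsc} and recurrence, this inequality holds with $A_t$ in place of $A$ for a relatively dense set of $t$. For these $t$, \eqref{cocycle} gives $m(G\cap[t,t+R_1])>\gamma$. Hence $m(G)=+\infty$, and we can fix $R$ with $m(G\cap[0,R])>1$.

For $s\in G$, the function $V_{i+1}^2(s;x)$ is a nonzero polynomial in $x$, so it is positive for almost every $x$. By Fubini's theorem, there is an $x_0$ such that $\kappa_i(s;x_0)>0$ for almost every $s\in G$. After multiplying $x_0$ by a small positive number, we obtain from \eqref{cocycle} that
\begin{align}\label{ball}
m\{s\in[0,R]:\kappa_i(s;B,y)>1\}>1
\end{align}
for $(B,y)=(A,x_0)$. By Proposition \ref{lsc}, \eqref{ball} holds for all $B$ in a neighbourhood $U$ of $A$ and all $y$ in a ball $\Omega$ of some radius $\rho>0$.

Choose $L_0$ so that every interval $[t,t+L_0]$ contains a $t'$ with $A_{t'}\in U$, and put $\ell_0=L_0+R$. If $\ell\geqslant\ell_0$, then $[t',t'+R]\subseteq[t,t+\ell]$, so $\Phi(t')^{-1}\Omega\subseteq E_\ell(t)$ by \eqref{cocycle} and \eqref{ball}. Now \eqref{width} and \eqref{gronwall} give $w_\ell(t)\geqslant2\rho\,\e^{-aL_0}/\|\Phi(t)\|$.
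\end{proof}

\begin{proof}[Proof of Theorem \ref{thm iff}]
Fix $\ell\geqslant\ell_0$, and apply Theorem \ref{key}(2) with $\delta=1$. Let $t\in S$ and $x\in E_\ell(t)$. The times $s\in[t,t+\ell]$ with $\kappa_i(s;x)>1$ form a set of measure greater than $1$, so one of them satisfies $\kappa_i(s;x)\|\Phi(t)x\|\leqslant C$. Hence $\|\Phi(t)x\|\leqslant C$, and by \eqref{width},
\begin{align*}
w_\ell(t)\leqslant\frac{2C}{\|\Phi(t)\|}\qquad(t\in S).
\end{align*}
Choose $L$ so that $S$ meets every interval $[t,t+L]$. In the periodic case Theorem \ref{key}(3) allows $L=0$. The last inequality, Proposition \ref{lower} and \eqref{gronwall} prove (3). Statements (1) and (2) follow from (3) and Proposition \ref{stable}.
\end{proof}

\begin{rem}
Under the assumptions of Theorem \ref{thm iff}, statement (3) also gives the largest Lyapunov exponent:
\begin{align*}
\limsup_{t\to+\infty}\frac1t\log\|\Phi(t)\|=-\liminf_{t\to+\infty}\frac1t\log w_\ell(t).
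\end{align*}
\end{rem}

\section{Periodic Systems}

In this section $A$ has period $T$, and $M=\Phi(T)$. Then $\Phi(kT+s)=\Phi(s)M^k$ for all integers $k\geqslant0$.

\subsection{Upper Limits in Measure}

\begin{proof}[Proof of Theorem \ref{thm per}]
The matrix $M$ fixes every point of $K$, and induces an invertible map of $\R^n/K$, on which $d$ is a norm. By the Jordan decomposition of this map, for each $x\notin K$ the sequence $d(M^kx)$, $k\geqslant1$, lies between two positive multiples of $k^p\varrho^k$, for some integer $p\geqslant0$ and some $\varrho>0$. So it is bounded if it has a bounded subsequence, and it decays exponentially if it has a subsequence tending to zero.

Suppose that $\mu_i(c;x)>\delta>0$, and let $C_\delta$ be the constant of Theorem \ref{key}(3) for $\ell=1$. There are arbitrarily large $t$ such that $\kappa_i(s;x)>c$ on a subset of $[t,t+1]$ of measure greater than $\delta$. For these $t$, \eqref{key ineq} gives $d(\Phi(t)x)\leqslant C_\delta/c$. By \eqref{gronwall},
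\begin{align}\label{subseq}
\liminf_{k\to\infty}d(M^kx)\leqslant \e^{aT}C_\delta/c.
\end{align}

(1) By \eqref{subseq}, $d(M^kx)$ is bounded for $x\in E$, and therefore for all $x$. Write $x=x_1+x_2$, where $x_1$ lies in $\ker(M-I)^n$ and $x_2$ lies in the complementary $M$-invariant subspace. The latter meets $K$ only at $0$, so $d$ is a norm on it and $M^kx_2$ is bounded. The sequence $M^kx_1$ is a polynomial in $k$. It is bounded modulo $K$, hence constant modulo $K$. Thus $Mx_1=x_1+Tv$ with $v\in K$, and $M^kx_1=x_1+kTv$. Since $\Phi(s)v=v$, we get $\Phi(t)x=tv+O(1)$.

(2) For $x\in E$, we can keep $\delta$ fixed and let $c\to+\infty$ in \eqref{subseq}. Hence $d(\Phi(t)x)$ decays exponentially for $x\in E$, and therefore for all $x$. Every solution satisfies $\|\dot r(t)\|\leqslant a\,d(r(t))$, so it converges exponentially, and its limit lies in $K$.
\end{proof}

\subsection{Constant Coefficients}\label{sec constant}

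Let $A$ be constant, so that the system is periodic and non-stalling. Each derivative of a solution is again a solution, so $W_k$ satisfies a linear equation with constant coefficients. Thus either $V_k\equiv0$, or $V_k$ is positive and $\log V_k$ is Lipschitz. The same is then true of $\kappa_i$. It follows that the two hypotheses of Theorem \ref{thm per} are equivalent to $\limsup_{t\to+\infty}\kappa_i>0$ and to $\limsup_{t\to+\infty}\kappa_i=+\infty$, respectively. This gives \cite[Theorem 1.2(2)]{W1}, the invertible case of \cite[Theorem 1.1]{W2}, and \cite[Theorem 1.2]{W3}. The remaining parts of the main theorems of \cite{W1} are obtained as follows.

Let $n=2$. If one trajectory has $\kappa_1\not\equiv0$, then $A$ is invertible and the trajectory spans $\R^2$. Taking this trajectory as $E$ gives \cite[Theorem 1.1]{W1}.

Let $n=3$, and suppose that $\kappa_1\not\to0$ on a set of positive measure. By Theorem \ref{thm per}(1), $\dot r=Ar$ is bounded for every solution. If the zero solution were unstable, $A$ would therefore have a nilpotent Jordan block of size two and a third eigenvalue which is real and nonpositive. For almost every initial value, $\dot r$ would then tend to a nonzero vector and $\ddot r$ to zero, so that $\kappa_1\to0$. This contradiction proves \cite[Theorem 1.2(1)]{W1}.

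Suppose instead that $\kappa_2\not\to0$ on a set of positive measure. Then $V_3\not\equiv0$, so $A$ is invertible and the zero solution is stable. If it were not asymptotically stable, $A$ would have two nonzero imaginary eigenvalues and a negative one. For almost every initial value, $V_3$ would tend to zero while $V_2$ stayed away from zero, so that $\kappa_2\to0$. This proves \cite[Theorem 1.2(3)]{W1}.

\subsection{Generic Systems}

Let $\mathcal G$ consist of the smooth $T$-periodic $A$ which satisfy the following three conditions.

\smallskip
(G1) The spectral radius of $M$ is not $1$. The eigenvalues of largest modulus are either one simple real eigenvalue or one pair of simple non-real conjugate eigenvalues.
\smallskip

Let $D$ be the real invariant subspace belonging to these eigenvalues, so that $\dim D\in\{1,2\}$, and let $D'$ be the complementary invariant subspace. For $1\leqslant k\leqslant n-1$, let $\mathcal R_k$ be the manifold of $n\times(n-1)$ matrices of rank $n-1-k$. Its codimension is $k(k+1)$.

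\smallskip
(G2) The map $J(s,u)=\big(\dot\Phi(s)u,\dots,\Phi^{(n-1)}(s)u\big)$, defined on $\R\times(D\setminus\{0\})$, is transverse to every $\mathcal R_k$.

(G3) $V_n(0;u)\neq0$ for some $u\in D$.
\smallskip

Let $\Sigma$ be the unit sphere of any Euclidean norm on $D$. The map $J$ is linear in $u$, each $\mathcal R_k$ is a cone, and $J(s+T,u)=J(s,Mu)$. So (G2) is equivalent to the transversality of $J|_{\R\times\Sigma}$ at the points of $[0,T]\times\Sigma$. As $\R\times\Sigma$ has dimension at most two, this means that $J$ avoids $\mathcal R_k$ for $k\geqslant2$, and that it meets $\mathcal R_1$ only if $\dim D=2$, and then transversally at isolated points.

\begin{prop}\label{dense}
The set $\mathcal G$ is open and dense.
\end{prop}

This is proved in Appendix \ref{app B}.

\begin{proof}[Proof of Theorem \ref{thm gen}]
Let $A\in\mathcal G$. Then $\lambda\neq0$ by (G1). Choose the Euclidean norm on $D$ so that $\Theta=\e^{-\lambda T}M|_D$ is an isometry. Below, $c$ and $C$ denote positive constants which may change from line to line.

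By (G2), $V_{n-1}(s;u)$ has finitely many zeros in $[0,T]\times\Sigma$. Let $Z\subseteq\Sigma$ be the set of their second coordinates. We claim that
\begin{align}\label{V lower}
V_{n-1}(s;u)\geqslant c\min\{1,\dist(u,Z)\}\qquad(s\in[0,T],\ u\in\Sigma),
\end{align}
where the minimum is $1$ if $Z$ is empty. Indeed, $V_{n-1}$ is the product of the singular values of $J$. Near a zero $z_0$, all but the smallest of them stay away from zero. The smallest is the distance from $J(z)$ to the matrices of rank at most $n-2$, and near $J(z_0)$ these matrices form $\mathcal R_1$. By transversality in complementary dimensions, this distance is at least $c\dist(z,z_0)$. Away from the zeros, \eqref{V lower} follows from compactness.

Call $u\in\Sigma$ \emph{good} if $V_n(0;u)\neq0$ and $\dist(\Theta^ku,Z)\geqslant k^{-2}$ for all large $k$. If $\dim D=1$, then $Z$ is empty and both points of $\Sigma$ are good. Let $\dim D=2$. By (G3), the homogeneous polynomial $V_n^2(0;u)$ has finitely many zeros on $\Sigma$. Since $\Theta$ preserves arc length, the set $\{u\in\Sigma:\dist(\Theta^ku,Z)<k^{-2}\}$ has length $O(k^{-2})$. By the Borel--Cantelli lemma, almost every $u$ is good.

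Hence almost every $x\in\R^n$ has the form $x=\rho u+x'$, with $\rho>0$, $u$ good and $x'\in D'$. For such $x$ there is a $q\in(0,1)$ with
\begin{align*}
M^kx=\rho\,\e^{\lambda kT}y_k,\qquad y_k=\Theta^ku+O(q^k),
\end{align*}
and \eqref{cocycle} gives
\begin{align}\label{scale}
\kappa_i(kT+s;x)=\rho^{-1}\e^{-\lambda kT}\kappa_i(s;y_k).
\end{align}

The function $V_{n-1}(s;y)$ is Lipschitz in $y$ on bounded sets, uniformly for $s\in[0,T]$. So \eqref{V lower} gives $V_{n-1}(s;y_k)\geqslant ck^{-2}$ for large $k$. At the points $(s;y_k)$ we also have $V_{j+1}\leqslant CV_j$ for $0\leqslant j\leqslant n-1$. Thus all $V_j$ are bounded, and $V_1$ and $V_i$ are at least $ck^{-2}$. It follows that $\kappa_i(s;y_k)\leqslant Ck^6$ for $s\in[0,T]$. By \eqref{scale}, the upper limit in \eqref{exponent} is at most $-\lambda$.

On the other hand, $\Theta^k$ tends to the identity along some sequence of integers $k\to\infty$. Along it, $y_k\to u$ and $\kappa_i(0;y_k)\to\kappa_i(0;u)>0$. By \eqref{scale}, the upper limit is at least $-\lambda$. This proves \eqref{exponent}. Since $\lambda\neq0$, each of the statements (1)--(4) is now equivalent to $\lambda<0$.
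\end{proof}

\section{Examples}

Each example shows that one hypothesis cannot be omitted. We identify $\R^2$ with $\mathbb C$ where convenient.

\subsection*{Example 1 (The spanning condition)}

The system of Markus and Yamabe \cite{MY} has
\begin{align*}
A(t)=\begin{pmatrix}-1+\frac32\cos^2t&1-\frac32\sin t\cos t\\[0.5ex]-1-\frac32\sin t\cos t&-1+\frac32\sin^2t\end{pmatrix},\qquad
\Phi(t)=\begin{pmatrix}\e^{t/2}\cos t&\e^{-t}\sin t\\[0.5ex]-\e^{t/2}\sin t&\e^{-t}\cos t\end{pmatrix}.
\end{align*}
Here $\det A(t)=\frac12$. The second column of $\Phi$ has curvature $\e^t/\sqrt2\to+\infty$, but the zero solution is unstable. So one trajectory no longer suffices in the plane. Theorem \ref{thm iff} applies, and $w_\ell(t)$ is comparable to $\e^{-t/2}$ for large $\ell$.

\subsection*{Example 2 (Recurrence in Theorem \ref{thm rec})}

Put
\begin{align*}
g(p)=\int_p^{+\infty}(q-p)\,\e^{-q+\sqrt{-1}\,q^2}\,dq,\qquad h(t)=g'(\e^t)-\e^{-t}g(\e^t),
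\end{align*}
and consider on $\R\times\mathbb C$ the system $\dot\xi=\xi$, $\dot\zeta=\zeta+h(t)\xi$. Its matrix has determinant $1$, and $A(t)-I$ tends to zero, with all derivatives, faster than any exponential. The solutions are $\big(\xi_0\e^t,\ b\e^t+\xi_0g(\e^t)\big)$ with $b\in\mathbb C$. For $\xi_0\neq0$, this is an invertible linear image of the curve $(p,g(p))$, $p=\e^t$. Since $g'''=(-1+2\sqrt{-1}\,p)g''$, that curve, parametrized by $p$, has
\begin{align*}
V_3=2p|g''|^2,\qquad V_2^2\leqslant(1+|g'|^2)|g''|^2,\qquad \kappa_2\geqslant\frac{2p}{1+|g'|^2}\to+\infty.
\end{align*}
By Proposition \ref{linear image}, $\kappa_2(t;x)\to+\infty$ for almost every $x$, although the zero solution is unstable.

\subsection*{Example 3 (Pointwise upper limits)}

Let
\begin{align*}
A(t)=\diag\Big\{1,\ 1+\frac{\cos t}{2+\sin t},\ -1\Big\}.
\end{align*}
This matrix is analytic, periodic and invertible for all $t$, and the zero solution is unstable. Almost every solution is an invertible linear image of $r(t)=(\e^t,\e^t(2+\sin t),\e^{-t})^{\mathrm T}$. At $t=\frac\pi4+2k\pi$ we have
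\begin{align*}
\dot r\times\ddot r=(4+2\sqrt2,\,-2,\,0)^{\mathrm T},\qquad V_3=2\sqrt2\,\e^t.
\end{align*}
Hence $\limsup_{t\to+\infty}\kappa_2(t;x)=+\infty$ for almost every $x$. So upper limits in measure cannot be replaced by pointwise ones in Theorem \ref{thm per}, and Theorem \ref{thm gen} does not hold for all periodic systems.

\subsection*{Example 4 (Periodicity in Theorem \ref{thm per}(1))}

Let $F(t)=\sum_{k\geqslant1}(1-\cos2^{-k}t)$ and $\alpha=\dot F$. Then $\alpha$ and its derivatives are almost periodic, $|\alpha|\leqslant1$ and $|\dot\alpha|\leqslant\frac13$. The planar system $\dot\zeta=(\alpha(t)+\sqrt{-1})\zeta$ has an invertible matrix, and its nonzero solutions satisfy
\begin{align*}
|\zeta(t)|=|\zeta_0|\e^{F(t)},\qquad \kappa_1=\frac{1+\alpha^2-\dot\alpha}{(1+\alpha^2)^{3/2}|\zeta|}.
\end{align*}
For $t_j=2^{j+1}\pi$ we have $F(t_j)=F(2\pi)$. Thus $\kappa_1$ has a positive lower bound on the union of the intervals $[t_j,t_j+1]$, and $\mu_1(c;\zeta_0)=1$ for small $c>0$. However, the mean of $F$ over $[0,t_j]$ is at least $j$, so the zero solution is unstable.

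\subsection*{Example 5 (The non-stalling condition)}

Let $\varphi,\psi\geqslant0$ be smooth nonzero functions of period $2$, supported modulo $2$ in $(0,1)$ and $(1,2)$, respectively. Consider on $\R\times\mathbb C$ the two systems
\begin{align*}
\dot\xi=\pm\varphi(t)\xi,\qquad\dot\zeta=(-1+\sqrt{-1})\psi(t)\zeta.
\end{align*}
Both have $K=\{0\}$. For both, $\kappa_1=1/(\sqrt2|\zeta(t)|)$ where $\psi(t)\zeta(t)\neq0$, and $\kappa_1=0$ elsewhere. The two systems therefore have the same function $\kappa_1(t;x)$, and it satisfies the curvature hypotheses of Theorem \ref{thm per}. Yet one system is unstable and the other is asymptotically stable. So Theorems \ref{thm iff} and \ref{thm per} fail without the non-stalling condition, and no criterion based on $\kappa_1$ alone can separate these two systems.

\subsection*{Example 6 (Equilibria)}

On $\R^2\times\mathbb C$, consider $\dot\xi_1=\xi_2$, $\dot\xi_2=0$, $\dot\zeta=\sqrt{-1}\,\zeta$. Almost every trajectory is an unbounded helix with constant curvature $|\zeta|/(\xi_2^2+|\zeta|^2)>0$. So the term $tv$ in Theorem \ref{thm per}(1) does occur, and $K=\{0\}$ cannot be omitted from Theorem \ref{thm rec}(1). The example also shows that \cite[Theorem 1.1(1)]{W2} needs a further hypothesis, such as the invertibility of $A$, when $n\geqslant4$.

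\section{Conclusion}

The link between curvature and stability found in \cite{W1} does not depend on low dimension, on the choice of curvature, or on constant coefficients. For $C^i$-recurrent systems without nonzero equilibria, $\kappa_i$ gives sufficient conditions along $n$ trajectories. If the system is also non-stalling and $\kappa_i\not\equiv0$, then $\kappa_i$ determines $\|\Phi(t)\|$ up to constant factors, and so decides stability.

The constants in Theorem \ref{key} come from compactness and category arguments, and are not explicit. Explicit values, for instance for trigonometric polynomial coefficients, would be needed to turn Theorem \ref{thm iff} into a test on a finite time interval.

\appendix

\section{Proof of Theorem \ref{key}}\label{app A}

We need three lemmas. The first is a qualitative analogue of the weak-type estimates for logarithmic derivatives of polynomials and exponential polynomials (see \cite{Nazarov}). It requires no analyticity.

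\begin{lem}\label{log der}
Let $X$ be a finite-dimensional linear space of $C^1$ maps from $[0,\ell]$ to a Euclidean space, and put
\begin{align*}
\Gamma_N(f)=\{s\in[0,\ell]:\|\dot f(s)\|>N\|f(s)\|\}.
\end{align*}
Then $\sup_{f\in X}m(\Gamma_N(f))\to0$ as $N\to+\infty$.
\end{lem}

\begin{proof}
We use induction on $\dim X$, the case $X=\{0\}$ being clear. If the statement fails for $X$, then there are $\delta>0$, $N_k\to+\infty$ and $f_k\in X$ with $m(\Gamma_{N_k}(f_k))>\delta$. These sets do not change when $f_k$ is multiplied by a nonzero constant. After normalizing and passing to a subsequence, we may assume that $f_k\to f$ in $C^1$, where $f\in X\setminus\{0\}$. Write $X=\R f\oplus Y$ and $f_k=c_kf+g_k$ with $g_k\in Y$. Divide $[0,\ell]$ into
\begin{align*}
I_1=\{f\neq0\},\qquad I_2=\{f=0,\ \dot f\neq0\},\qquad I_3=\{f=0,\ \dot f=0\}.
\end{align*}
At each point of $I_1$ the ratio $\|\dot f_k\|/\|f_k\|$ has a finite limit, so $m(\Gamma_{N_k}(f_k)\cap I_1)\to0$ by dominated convergence. The points of $I_2$ are isolated zeros of $f$, so $I_2$ is countable. On $I_3$ we have $f_k=g_k$ and $\dot f_k=\dot g_k$. Hence $\Gamma_{N_k}(f_k)\cap I_3\subseteq\Gamma_{N_k}(g_k)$, and the measure of this set tends to zero by the induction hypothesis for $Y$. Thus $m(\Gamma_{N_k}(f_k))\to0$, a contradiction.
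\end{proof}

\begin{lem}\label{angular}
For every $B\in H$ and all $\ell,\varepsilon>0$, there is a positive integer $N$ such that
\begin{align}\label{angular ineq}
m\{s\in[0,\ell]:\kappa_i(s;B,y)\|\dot r(s;B,y)\|>N\}\leqslant\varepsilon\qquad\text{for all }y\in\R^n.
\end{align}
\end{lem}

\begin{proof}
Consider a point where $V_{i+1}>0$. For $k\leqslant i+1$, the number $h_k=V_k/V_{k-1}$ is the distance from $r^{(k)}$ to the span of $\dot r,\dots,r^{(k-1)}$, and $\kappa_iV_1=h_{i+1}/h_i$. Differentiation gives
\begin{align*}
\dot W_i=\dot r\wedge\dots\wedge r^{(i-1)}\wedge r^{(i+1)}.
\end{align*}
The distance from $r^{(i+1)}$ to the span of $\dot r,\dots,r^{(i-1)}$ is at least $h_{i+1}$. Hence $\|\dot W_i\|\geqslant V_{i-1}h_{i+1}$, while $\|W_i\|=V_{i-1}h_i$. Therefore
\begin{align*}
\kappa_i\|\dot r\|\leqslant\frac{\|\dot W_i\|}{\|W_i\|},
\end{align*}
and the set in \eqref{angular ineq} is contained in $\Gamma_N(W_i)$. Now $W_i(s;B,y)$ is a polynomial of degree at most $i$ in $y$, whose coefficients are $C^1$ functions of $s$. So all the maps $W_i(\,\cdot\,;B,y)$ lie in one finite-dimensional space, and Lemma \ref{log der} applies.
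\end{proof}

\begin{lem}\label{speed}
For some pair $\ell>\delta_1>0$, there are an $\eta>0$ and an open neighbourhood $U$ of $A$ in $H$ such that
\begin{align}\label{speed ineq}
m\{s\in[0,\ell]:\|\dot r(s;B,y)\|<\eta\,d(y)\}\leqslant\delta_1\qquad(B\in U,\ y\in\R^n).
\end{align}
If the system is non-stalling, then such $\eta$ and $U$ exist for every pair $\ell,\delta_1>0$.
\end{lem}

\begin{proof}
We may assume that $K\neq\R^n$. For $B\in H$, every matrix $B(s)$ vanishes on $K$. So $\dot r(s;B,y)$ depends only on the orthogonal projection of $y$ to $K^\perp$, whose norm is $d(y)$. It is therefore enough to consider $y$ in the unit sphere $\Lambda$ of $K^\perp$. Put
\begin{align*}
z(y)=m\{s\in[0,\ell]:\dot r(s;A,y)=0\}.
\end{align*}

We claim that $\eta$ and $U$ exist whenever $z<\delta_1$ on $\Lambda$. Otherwise there are $B_k\to A$ and $y_k\to y$ in $\Lambda$ such that each of the sets $\{s\in[0,\ell]:\|\dot r(s;B_k,y_k)\|<1/k\}$ has measure greater than $\delta_1$. The points which lie in infinitely many of these sets form a set of measure at least $\delta_1$, and $\dot r(s;A,y)=0$ on it. This contradicts $z(y)<\delta_1$.

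If the system is non-stalling, then $z=0$ on $\Lambda$ for every $\ell$, which proves the second statement. For the first, note that the subspaces $\bigcap_{0\leqslant s\leqslant\ell}\ker A(s)$ decrease with $\ell$, so we can choose $\ell>0$ for which this intersection is $K$. If $z(y)=\ell$, then the solution equals $y$ throughout $[0,\ell]$, and so $y\in K$. Hence $z<\ell$ on $\Lambda$. By Proposition \ref{lsc}, $z$ is upper semicontinuous, so it attains its maximum on $\Lambda$. Any $\delta_1$ strictly between this maximum and $\ell$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
For (1), take $\ell>\delta_1$ from Lemma \ref{speed} and choose $\delta\in(\delta_1,\ell)$. For (2), $\ell$ and $\delta$ are given, and we take $\delta_1=\delta/2$. In both cases let $\eta$ and $U$ be as in \eqref{speed ineq}, and put $\varepsilon=\delta-\delta_1$.

Let $H_N$ be the set of $B\in H$ which satisfy \eqref{angular ineq}. By Proposition \ref{lsc}, $H_N$ is an intersection of closed sets, one for each $y$, so it is closed. By Lemma \ref{angular}, the sets $H_N$ cover $H$. Since $U$ is a nonempty open subset of a complete metric space, Baire's theorem gives an $N$ and a nonempty open set $U'\subseteq U\cap H_N$. By Proposition \ref{returns}, the set $S=\{t\geqslant0:A_t\in U'\}$ is relatively dense.

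Let $t\in S$ and $x\in\R^n$, and put $B=A_t$ and $y=\Phi(t)x$. By \eqref{angular ineq} and \eqref{speed ineq}, for all $s\in[0,\ell]$ outside a set of measure at most $\varepsilon+\delta_1=\delta$, we have
\begin{align*}
\kappa_i(t+s;x)\,d(y)\leqslant\frac1\eta\,\kappa_i(s;B,y)\|\dot r(s;B,y)\|\leqslant\frac N\eta.
\end{align*}
This proves (1) and (2), with $C=N/\eta$.

For (3), let $T$ be a period. Apply Lemmas \ref{angular} and \ref{speed} to $B=A$ on $[0,\ell+T]$, with $\varepsilon=\delta_1=\delta/2$. Since $A_{kT}=A$, the same computation proves \eqref{key ineq} at the times $kT$, with $\ell+T$ in place of $\ell$. If $kT\leqslant t\leqslant(k+1)T$, then $[t,t+\ell]\subseteq[kT,kT+\ell+T]$, and $d(\Phi(t)x)\leqslant\e^{aT}d(\Phi(kT)x)$ by \eqref{gronwall}. So \eqref{key ineq} holds for all $t\geqslant0$, with $C=\e^{aT}N/\eta$.
\end{proof}

\section{Proof of Proposition \ref{dense}}\label{app B}

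\subsection{Openness}

The matrix $M$ depends continuously on $A$, so (G1) is an open condition. Under (G1), the subspace $D$ depends continuously on $A$. So does $J$, in the $C^1$ topology on compact sets. Hence (G3) is open. Condition (G2) asks that, on the compact set $[0,T]\times\Sigma$, the map $J$ avoid the closed set $\bigcup_{k\geqslant2}\mathcal R_k$ and be transverse to $\mathcal R_1$. Since $\mathcal R_1$ is closed in the complement of that set, this condition is open too.

\subsection{Density}

We first arrange (G1). Let $\chi$ be a smooth function on $[0,T]$ which equals $0$ near $0$ and $1$ near $T$. For a constant matrix $X$, the function $\Phi(t)\e^{\chi(t)X}$ is the fundamental matrix on $[0,T]$ of the coefficient
\begin{align*}
A+\dot\chi\,\Phi X\Phi^{-1}.
\end{align*}
This coefficient extends smoothly with period $T$, and tends to $A$ as $X\to0$. Its monodromy matrix is $M\e^X$, and these matrices fill a neighbourhood of $M$. The matrices satisfying (G1) are dense: one first makes the eigenvalues distinct, and then slightly rescales the blocks of the real Jordan form. We may therefore assume that $A$ satisfies (G1).

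Next, let $Q$ range over a small neighbourhood of $I$ in the finite-dimensional space of real matrix trigonometric polynomials of period $T$ and degree at most $n$. Put
\begin{align*}
A^Q=\dot QQ^{-1}+QAQ^{-1}.
\end{align*}
Then $A^Q\to A$ as $Q\to I$. The solutions for $A^Q$ are $Q(t)\Phi(t)x$, and its monodromy matrix is $Q(0)MQ(0)^{-1}$. So $A^Q$ satisfies (G1), with $Q(0)D$ in place of $D$.

Fix $s\in\R$ and $u\in D\setminus\{0\}$, and let $r(t)=\Phi(t)u$. The matrices $Q(s),\dots,Q^{(n)}(s)$ of a trigonometric polynomial of degree at most $n$ can be prescribed freely. Moreover, $(Qr)^{(k)}(s)$ equals $Q^{(k)}(s)r(s)$ plus terms involving lower derivatives of $Q$, and $r(s)\neq0$. Hence the linear map
\begin{align}\label{jet}
Q\longmapsto\big((Qr)'(s),\dots,(Qr)^{(n)}(s)\big)\in\R^{n\times n}
\end{align}
is onto. In particular, its first $n-1$ columns, regarded as a function of $(Q,s,u)$, define a submersion.

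The parametric transversality theorem \cite[Chapter 2, Section 3]{GP} states that if a smooth map of a parameter and a variable is transverse to a submanifold, then so is its restriction to almost every fixed value of the parameter. Applying it to each $\mathcal R_k$, we see that $A^Q$ satisfies (G2) for almost every $Q$. Finally, for $s=0$ and fixed $u$, the determinant of \eqref{jet} is a nonzero polynomial in $Q$, so (G3) also holds for almost every $Q$. Thus $A^Q\in\mathcal G$ for some $Q$ arbitrarily close to $I$. \qed

\end{document}
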